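# Parity, symmetry, and the convergence of a self-tuned graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for dimension reduction rest on the fact that a graph Laplacian built from sampled data approximates a differential operator on the underlying manifold. Dheeraj, Hwang, Lian and Saldutti gave a convergence theorem of this kind for a variable bandwidth kernel. We give a short, self-contained proof with explicit probability bounds. The order of the bias follows from the oddness of one function, the limiting operator from the symmetry of the kernel, and the variance term from the inequality $be^{-b}\le 1$. The only integrals evaluated are the mass and the variance of a Gaussian.

## 1 Introduction

Eigenmaps and diffusion maps ([3], [8]) reduce the dimension of a data set using the eigenvectors of a graph Laplacian. For data sampled from a manifold, their geometric meaning comes from the limit of this matrix as the sample grows and the bandwidth $\epsilon$ shrinks. Uneven sampling is commonly handled by letting the bandwidth vary from point to point [15]. Dheeraj, Hwang, Lian and Saldutti [9] proposed the kernel

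$$K_\rho(x,y)=\frac{1}{\rho(x)\rho(y)}\exp\left(-\frac{\|x-y\|^2}{\epsilon\rho(x)\rho(y)}\right),\qquad \rho=p^{-1/d},\tag{1}$$

where $p$ is the sampling density and $d$ is the intrinsic dimension. Their main theorem gives the bias and variance errors with which the associated graph Laplacian approaches

$$\Delta_p f=\Delta f+\frac{\nabla p}{p}\cdot\nabla f=\frac1p\operatorname{div}(p\nabla f).$$

The argument in [9] follows Berry and Harlim [4]. It starts from the fixed bandwidth expansion of Coifman and Lafon [8] and passes through left, right and symmetric variable bandwidth kernels, with the right kernel treated only in the weak sense. The variance is then extracted, as in Singer [11], from cancellations among five expansions.

Other routes are known. Ting, Huang and Jordan [13] find the limit, without a rate, by computing drift and diffusion coefficients in normal coordinates. The closest work is that of Cheng and Wu [7], who prove pointwise rates for a family of kernels containing (1) and also allow $\rho$ to be estimated from data; see [6] for improved rates in that setting. Soulsby et al. [12] avoid the weak step of [4] by a direct expansion. Berry and Sauer [5] and Xu [14] use symmetry to relate a kernel to a Riemannian metric, in combination with an expansion of the type in [8]. Each of these approaches calculates the first correction term in a kernel expansion.

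The point of this report is that the calculation can be omitted. Parity shows that the correction term exists, with a uniform remainder. Symmetry then determines it from the Dirichlet form, which requires only a leading term. This reverses the order of [7], where the limit of the Dirichlet form is deduced from the expansion. We use no normal coordinates or curvature, and we never compute a Taylor coefficient of $\rho$, $p$ or the volume element beyond the constant one. A pointwise inequality replaces the variance calculation. The tools are Taylor's theorem, Green's formula and Markov's inequality.

The individual devices are not new. Parity in $\sqrt\epsilon$ is standard in Laplace's method and in heat kernel asymptotics [10]. That a symmetric generator is determined by its Dirichlet form is classical [1]. Clearing the denominator before applying an exponential moment bound comes from [11]. The variance gained by subtracting $f(x)$, and the further gain at critical points, are discussed in [2, §11.2.8]. Our contribution is the proof assembled from them.

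Section 2 states the theorem and compares it with the formulation in [9], and Section 3 concludes. The complete proof is in the two appendices.

## 2 Convergence analysis

Let $\mathcal M\subset\mathbb R^n$ be a smooth compact $d$-dimensional manifold without boundary. Let $p$ be a smooth positive probability density on $\mathcal M$, and let $f$ be a smooth function. This is the setting of the proof in [9]. Positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $\mathcal M$, $p$ and $f$.

### 2.1 Main theorem

Sample $x_1,\dots,x_N$ independently from $p$, and put $W_{ij}=K_\rho(x_i,x_j)$. The diagonal entries may be kept or replaced by zero; the proof covers both conventions. Define

$$L_{N,\epsilon}f(x_i)=\frac{1}{\epsilon m\rho(x_i)^2}\left(\frac{\sum_jW_{ij}f(x_j)}{\sum_jW_{ij}}-f(x_i)\right),\qquad m=\frac14 .$$

This is the rescaled random walk graph Laplacian, with the sign and normalization used in the appendices of [9].

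**Theorem 1.** *There are constants $\epsilon_0,C>0$ with the following property. Suppose $0<\epsilon\le\epsilon_0$, $t\ge1$ and $N\epsilon^{d/2}\ge Ct$. For every $i$ and every $x\in\mathcal M$, conditionally on $x_i=x$, with probability at least $1-3e^{-t}$,*

$$|L_{N,\epsilon}f(x)-\Delta_pf(x)|\le C\epsilon+16\,p(x)^{1/d}\big(\|\nabla f(x)\|+C\sqrt\epsilon\big)\sqrt{\frac{t}{N\epsilon^{d/2+1}}}.\tag{2}$$

*In particular, if $\|\nabla f(x)\|\ge\sqrt\epsilon$ or $N\epsilon^{d/2+2}\ge t$, then with the same probability*

$$L_{N,\epsilon}f(x_i)=\Delta_pf(x_i)+O\left(\epsilon+\frac{\sqrt t\;p(x_i)^{1/d}\,\|\nabla f(x_i)\|}{\sqrt N\,\epsilon^{d/4+1/2}}\right).\tag{3}$$

*Proof.* Appendix A identifies the limit and bounds the bias. Appendix B bounds the sampling error and completes the proof of (2). The contribution of $C\sqrt\epsilon$ in (2) is absorbed by the gradient term when $\|\nabla f(x)\|\ge\sqrt\epsilon$, and it is $O(\epsilon)$ when $N\epsilon^{d/2+2}\ge t$. This gives (3). $\square$

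Taking $t=(A+1)\log N$ makes (2) hold at all sample points simultaneously, with probability at least $1-3N^{-A}$.

### 2.2 The variance term at critical points

For fixed $t$, formula (3) is Theorem 1 of [9], including the factor $p^{1/d}/\sqrt N$ found at the end of Appendix B there. That derivation uses the central limit theorem and keeps only the leading order in $\epsilon$, so no side condition appears in it. The next proposition shows that our side condition can be dropped at a random sample point, but not at a prescribed one. It is not used to prove Theorem 1, and its proof is best read after the appendices.

**Proposition 2.**

*(a) For $\epsilon,t,N$ as in Theorem 1, and without conditioning on $x_i$, formula (3) holds with no side condition with probability at least $1-3e^{-t}-o(1)$ as $\epsilon\to0$.*

*(b) Let $p$ be constant, $f(y)=\|y-x\|^2$ and $W_{ii}=0$, and condition on $x_i=x$. If $N\epsilon^{d/2}\to\infty$ and $N\epsilon^{d/2+2}\to0$, then $|L_{N,\epsilon}f(x)-\Delta_pf(x)|/\epsilon\to\infty$ in probability, although $\nabla f(x)=0$.*

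*Proof.* (a) The probability that $0<\|\nabla f(x_i)\|<\sqrt\epsilon$ tends to zero, so only critical points remain. The zeros of a smooth function at which its gradient is nonzero form a hypersurface, hence a null set. Applying this in charts to the first and second partial derivatives of $f$ shows that the derivatives of orders one to three vanish at almost every critical point $x$.

At such a point $|f(y)-f(x)|\le C\|y-x\|^4$, and $\lambda=O(\epsilon^2)$ in (7). As in (8), $K_\rho(x,y)\|x-y\|^8\le C\epsilon^4$. Section B.2 therefore applies with $B=C\epsilon^2$ and gives a total error $O(\epsilon)$.

(b) Put $b_j=\|x_j-x\|^2/(\epsilon\rho^2)$ and $\beta=\lambda/(\epsilon m\rho^2)$. Since $\Delta_pf(x)=2d$, (7) gives $\beta=2d+O(\epsilon)$. We have

$$L_{N,\epsilon}f(x)-\beta=\frac{\sum_{j\ne i}(4b_j-\beta)e^{-b_j}}{\sum_{j\ne i}e^{-b_j}}.$$

The terms of the numerator are independent, centered and uniformly bounded. The event $b_j\le1/4$ shows that each has variance at least $c\epsilon^{d/2}$. By Lindeberg's central limit theorem, the numerator is asymptotically normal with standard deviation at least $c(N\epsilon^{d/2})^{1/2}$. The denominator is positive with mean $O(N\epsilon^{d/2})$. Hence the quotient has order at least $(N\epsilon^{d/2})^{-1/2}$ in probability, and $(N\epsilon^{d/2})^{-1/2}/\epsilon\to\infty$. $\square$

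## 3 Conclusion

The proof explains the two design choices in (1). The prefactor $1/(\rho(x)\rho(y))$ gives $K_\rho(x,y)\|x-y\|^2\le\epsilon$ regardless of the density, which controls the variance. The choice $\rho=p^{-1/d}$ then makes the leading second moment of the kernel against $p$ independent of the density. The limiting Dirichlet form is thus a multiple of $\int\|\nabla f\|^2p$, and this forces the drift $\nabla p/p$.

Like Theorem 1 of [9], our result concerns the exact bandwidth $\rho$. For bandwidths estimated by nearest neighbors, see [6] and [7].

## Appendix A Proof of the limit and the bias bound

For $k=0,1,2$, define the moments

$$G_k[f](x)=(\pi\epsilon)^{-d/2}\int_{\mathcal M}K_\rho(x,y)\,\big(f(y)-f(x)\big)^k\,p(y)\,dy .$$

We write $G_k$ when $f$ is understood.

### A.1 The rate, by parity

**Lemma 3.** *There is a continuous function $a$ on $\mathcal M$ such that, uniformly in $x$ as $\epsilon\to0$,*

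$$G_0=\rho^{-2}+O(\epsilon),\qquad G_1=\epsilon a+O(\epsilon^2),\qquad G_2=\frac\epsilon2\|\nabla f\|^2+O(\epsilon^2).\tag{4}$$

*Proof.* Near $x$, write $\mathcal M$ as a graph over its tangent space $T_x\mathcal M\cong\mathbb R^d$:

$$\psi(u)=x+u+q(u),\qquad q(u)\perp T_x\mathcal M,\qquad q(0)=0,\quad q'(0)=0 .$$

By compactness there is an $r>0$, independent of $x$, such that $\psi$ is defined for $\|u\|<3r$, covers all points of $\mathcal M$ within distance $r$ of $x$, and has derivatives of each order bounded uniformly in $x$. We have $\|\psi(u)-x\|\ge\|u\|$, and the volume element is $v(u)\,du$ with $v(0)=1$.

Fix a smooth radial cutoff $\chi$ equal to $1$ for $\|u\|\le r$ and to $0$ for $\|u\|\ge2r$. With $y=\psi(u)$, set

$$\Phi(u)=\frac{y-x}{\sqrt{\rho(x)\rho(y)}},\qquad F(u)=f(y)-f(x),\qquad w(u)=\frac{\chi(u)v(u)p(y)}{\rho(x)\rho(y)} .$$

Inserting the cutoff in $G_k$ affects only points with $\|y-x\|\ge r$, where the kernel is $O(e^{-c/\epsilon})$. Substituting $u=sz$ with $s=\sqrt\epsilon$ therefore gives $G_k=s^kJ_k(s)+O(e^{-c/\epsilon})$, where

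$$J_k(s)=\pi^{-d/2}\int_{\mathbb R^d}\exp\left(-\left\|\frac{\Phi(sz)}{s}\right\|^2\right)\left(\frac{F(sz)}{s}\right)^kw(sz)\,dz\tag{5}$$

and the integrand is zero for $\|sz\|\ge2r$.

Now let $s$ be any real number. Both $H=\Phi$ and $H=F$ vanish at $0$, so

$$\frac{H(sz)}{s}=\int_0^1H'(\tau sz)\,z\,d\tau .\tag{6}$$

Thus the integrand of (5) is smooth in $s$, including at $s=0$. The $l$-th $s$-derivative of (6) is $O(\|z\|^{l+1})$, and that of $w(sz)$ is $O(\|z\|^l)$. Also $\|\Phi(sz)/s\|\ge c\|z\|$. Hence the integrand and its first three $s$-derivatives are bounded by $C(1+\|z\|)^Ce^{-c\|z\|^2}$. Differentiating under the integral, $J_k$ has three derivatives bounded uniformly in $s$ and $x$.

Replacing $(s,z)$ by $(-s,-z)$ multiplies the integrand by $(-1)^k$. So $J_0$ and $J_2$ are even and $J_1$ is odd, and Taylor's theorem gives

$$J_0(s)=J_0(0)+O(s^2),\qquad J_1(s)=sJ_1'(0)+O(|s|^3),\qquad J_2(s)=J_2(0)+O(s^2).$$

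Define $a(x)=J_1'(0)$. This function is continuous because it is the uniform limit of the continuous functions $G_1/\epsilon$.

Finally, put $s=0$ in (6) and use $p=\rho^{-d}$. With $\rho$ and $\nabla f$ evaluated at $x$,

$$J_k(0)=\rho^{-2}\int_{\mathbb R^d}(\nabla f\cdot z)^k\,\frac{e^{-\|z\|^2/\rho^2}}{(\pi\rho^2)^{d/2}}\,dz .$$

This Gaussian has mass $1$ and covariance $\frac12\rho^2I$, so $J_0(0)=\rho^{-2}$ and $J_2(0)=\frac12\|\nabla f\|^2$. $\square$

### A.2 The limiting operator, by symmetry

Let $g$ be any smooth function. Exchanging $x$ and $y$, and using the symmetry of $K_\rho$,

$$
\begin{aligned}
\int g\,G_1[f]\,p
&=-\frac{(\pi\epsilon)^{-d/2}}{2}\iint K_\rho(x,y)\big(f(y)-f(x)\big)\big(g(y)-g(x)\big)\,p(x)p(y)\,dx\,dy\\
&=-\frac18\int\big(G_2[f+g]-G_2[f-g]\big)\,p .
\end{aligned}
$$

Divide by $\epsilon$ and let $\epsilon\to0$. Lemma 3, applied to $f$ and $f\pm g$, and Green's formula give

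$$\int g\,a\,p=-\frac14\int(\nabla f\cdot\nabla g)\,p=\frac14\int g\,(\Delta_pf)\,p .$$

Since $g$ is arbitrary and $a$ is continuous, $a=\frac14\Delta_pf=m\Delta_pf$ everywhere. The test function served only to identify $a$; the remainders in (4) were already uniform. Consequently, uniformly in $x$,

$$\lambda:=\frac{G_1(x)}{G_0(x)}=\epsilon m\rho(x)^2\big(\Delta_pf(x)+O(\epsilon)\big).\tag{7}$$

## Appendix B Proof of the variance bound

### B.1 Bounding a weighted average

**Lemma 4.** *Let $(K_j,U_j)$, $1\le j\le N$, be pairs of real random variables. Suppose the $i$-th pair is deterministic and the others are i.i.d., with $K_j>0$, $\mathbb EK_j=\mu$ and $\mathbb E(K_jU_j)=0$ for $j\ne i$. Let $\kappa,B,t>0$ satisfy $(N-1)\mu\ge16\kappa t$, and suppose that for all $j$*

$$0\le K_j\le\kappa,\qquad \sqrt{K_j}\,|U_j|\le B .$$

*Then, with probability at least $1-3e^{-t}$,*

$$\left|\frac{\sum_jK_jU_j}{\sum_jK_j}\right|\le\alpha:=4B\sqrt{\frac{t}{(N-1)\mu}} .$$

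*Proof.* The quotient exceeds $\alpha$ exactly when $\sum_jZ_j>0$, where $Z_j=K_j(U_j-\alpha)$. By hypothesis $\alpha\sqrt\kappa\le B$, so $|Z_j|\le2B\sqrt{K_j}$. For $\theta=\alpha/(8B^2)$ this gives $|\theta Z_j|\le1/4$. Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, for $j\ne i$ we have

$$\mathbb Ee^{\theta Z_j}\le1-\theta\alpha\mu+4\theta^2B^2\mu=1-\frac{t}{N-1}.$$

By Markov's inequality and independence, $\mathbb P(\sum_jZ_j>0)\le e^{1/4}e^{-t}$, where $e^{1/4}$ accounts for $j=i$. Apply the same argument to $-U_j$, and note that $2e^{1/4}<3$. $\square$

### B.2 Application to the graph Laplacian

Condition on $x_i=x$ and take

$$K_j=W_{ij},\qquad U_j=f(x_j)-f(x)-\lambda,\qquad\kappa=\max\rho^{-2}.$$

For $j\ne i$ we have $\mathbb E(K_jU_j)=0$ by the definition of $\lambda$, and $\mu=(\pi\epsilon)^{d/2}G_0(x)$. Since $\frac23\sqrt\pi>1$, (4) gives

$$(N-1)\mu\ge N\epsilon^{d/2}\rho(x)^{-2}$$

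for $N\ge3$ and small $\epsilon$. This is at least $16\kappa t$ when the constant $C$ in Theorem 1 is large enough.

It remains to find $B$. Writing $b=\|x-y\|^2/(\epsilon\rho(x)\rho(y))$, we have

$$K_\rho(x,y)\|x-y\|^2=\epsilon\,be^{-b}\le\epsilon,\qquad K_\rho(x,y)\|x-y\|^4=\epsilon^2\rho(x)\rho(y)\,b^2e^{-b}\le C\epsilon^2 .\tag{8}$$

Moreover, for all $y\in\mathcal M$,

$$|f(y)-f(x)|\le\|\nabla f(x)\|\,\|y-x\|+C\|y-x\|^2 .$$

For $\|y-x\|\le r$ this is Taylor's theorem for $F$ together with $\|u\|\le\|y-x\|$. For the remaining $y$ it holds because $f$ is bounded. Combining this with (8) and $\lambda=O(\epsilon)$,

$$\sqrt{K_j}\,|U_j|\le B:=\sqrt\epsilon\,\big(\|\nabla f(x)\|+C\sqrt\epsilon\big)\qquad\text{for all }j .$$

Lemma 4 now shows that, with probability at least $1-3e^{-t}$,

$$\left|L_{N,\epsilon}f(x)-\frac{\lambda}{\epsilon m\rho(x)^2}\right|
=\frac{4}{\epsilon\rho(x)^2}\left|\frac{\sum_jK_jU_j}{\sum_jK_j}\right|
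\le\frac{16}{\rho(x)}\big(\|\nabla f(x)\|+C\sqrt\epsilon\big)\sqrt{\frac{t}{N\epsilon^{d/2+1}}} .$$

Since $1/\rho=p^{1/d}$, this and (7) prove (2), and hence Theorem 1. $\square$
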